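# Multi-class boosting to the Bayes risk under a margin assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Soft-max boosting aims at the cost-sensitive multi-class risk itself, but it is only known to make the gradient of this risk vanish. We study what it takes to reach the Bayes risk. We assume that a Bayes rule is a vote of $n$ base classifiers with margin $\gamma$, and that its expected cost is lower than that of any other label by a gap $\Delta\ge0$. The noise is otherwise arbitrary. For a fixed number of labels and a fixed accuracy, a modified soft-max booster reaches the Bayes risk in time $n^{O(D)}$, using trees of depth
$$D=\tilde O\Big(\sqrt{\min\{\ln(2/\Delta),\,1/\gamma\}/\gamma}\Big).$$
With three labels or more, and with gap and accuracy below absolute constants, this depth is necessary for black-box boosting, up to factors logarithmic in $1/\gamma$. For an accuracy polynomial in $\gamma$, the running time is optimal among statistical query algorithms at both ends of the range. It is $n^{\tilde\Theta(1/\sqrt\gamma)}$ for a gap of $1/5$, and $n^{\tilde\Theta(1/\gamma)}$ when several labels may be optimal.

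## 1 Introduction

Most boosters minimize a convex surrogate of the classification risk, and label noise can defeat them [20]. Geist [14] proposed to minimize the cost-sensitive risk directly, after smoothing it with a soft-max decision rule. His algorithm, sm-boost, resists noise in experiments, and its gradient provably vanishes. He left open the quality of the solution and its generalization, and suggested a margin point of view. He also observed that the existing non-convex boosters did not cover cost-sensitive multi-class problems.

We address the underlying question. Suppose that the Bayes rule is a vote with margin $\gamma$, and that no model of the noise is available. Can a booster reach the Bayes risk, and at what price? With three labels or more, the answer depends on the gap $\Delta$ between the best and second best expected costs. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(1/\gamma)$.

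- For a fixed number of labels and a fixed accuracy, a variant of sm-boost reaches the true Bayes risk with trees of depth $D=\tilde O(\sqrt{\min\{\ln(2/\Delta),1/\gamma\}/\gamma})$. It uses $e^{O(D)}\ln n$ samples and time $n^{O(D)}$ (Th. 1). For linear classifiers with a Euclidean margin in dimension $d$, the time is $d\,e^{O(D)}$ (Cor. 1).
- With three labels, this depth is optimal for black-box boosters, up to logarithmic factors, for every $\Delta\le1/30000$ and every fixed accuracy below $1/328$ (Th. 2).
- With three labels and an accuracy polynomial in $\gamma$, statistical query algorithms need complexity $n^{\Omega(1/\sqrt\gamma)}$ if $\Delta=1/5$, and $n^{\Omega(1/\gamma)}$ if $\Delta=0$ (Th. 3).

As far as we know, no earlier algorithm reaches the multi-class Bayes risk under such noise with an exponent below $1/\gamma$. The difficulty is specific to three labels or more. When two labels are compared, the inputs on which a third one is optimal act as adversarial noise.

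Sec. 2 gives the assumptions and discusses earlier work. Sec. 3 presents the algorithm, which is analyzed in Sec. 4. The lower bounds are proved in Sec. 5, and Sec. 6 lists what remains open.

## 2 Problem statement

Let $\mathcal Y$ be a set of $K\ge2$ labels. An example is a pair $(X,C)$, where $X\in\mathcal X$ is an input and $C\in[0,1]^{\mathcal Y}$ gives the cost of each label. The binary loss corresponds to $C(y)=\mathbb I_{\{y\ne Y\}}$, for an observed label $Y$. Write $\bar c(x,y)=\mathbb E[C(y)\mid X=x]$. The risk of a stochastic decision rule $g$ and the Bayes risk are
$$R(g)=\mathbb E\sum_y g(y|X)\,\bar c(X,y),\qquad R^*=\mathbb E\min_y\bar c(X,y).$$
We often drop the input and write $\bar c_y$, $g_y$, and so on.

### 2.1 Margin and gap

Let $\mathcal F\subset\{-1,+1\}^{\mathcal X}$ be a set of $n\ge2$ base classifiers, containing the constant $1$. A *vote* is a function $\sum_{f\in\mathcal F}w_ff$ with $\sum_f|w_f|\le1$.

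**Definition 1** A problem has margin $\gamma\in(0,1/2]$ and gap $\Delta\in[0,1]$ if there are votes $(s_y)_{y\in\mathcal Y}$ and a rule $y^*:\mathcal X\to\mathcal Y$ such that, almost surely, for all $y\ne y^*$,
$$s_{y^*}\ge s_y+\gamma\qquad\text{and}\qquad \bar c_{y^*}\le\bar c_y-\Delta .$$

Nothing else is assumed about the inputs or about $\bar c$. For the binary loss, the second condition says that $y^*$ is more likely than any other label by $\Delta$. This includes Massart noise of rate $\eta<1/2$, with $\Delta=1-2\eta$. It also includes confusion matrices that are unknown, singular and input-dependent, provided each diagonal entry exceeds the other entries of its row by $\Delta$. The case $\Delta=0$ allows several optimal labels, which is the multi-label case of [14].

### 2.2 Motivation

Earlier guarantees are mostly for two labels. Under Massart noise, polynomial time suffices to reach the risk $\eta+\varepsilon$, for halfspaces [8,3] and by boosting [9]. This risk can be far above $R^*$. Reaching $R^*+\varepsilon$ has superpolynomial statistical query complexity [4,10]. It can be done in time $\exp(\tilde O(1/\gamma))$ by approximating the decision rule with a polynomial [24].

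With more labels, loss correction requires an invertible confusion matrix [23]. Without invertibility, a superpolynomial lower bound is known for linear classifiers with three labels, even with a known matrix and a constant gap [12].

The original sm-boost does not solve the problem. Consider two labels and exact gradients, with a unique best base classifier $f$. After one round, the difference between the two scores is a multiple of $f$, so $g_1g_2$ does not depend on the input. The next weighted problem is then proportional to the first, and $f$ is selected forever. Duffy and Helmbold [13] already showed that sigmoid potentials do not boost. We therefore keep the soft-max rule and the sampling of labels from it, but we change the update.

## 3 A boosting approach

### 3.1 Relevant function space

Let $\mathcal H_D$ be the set of products of at most $D$ members of $\mathcal F$, together with their opposites. It has at most $2n^D$ elements, each of which is a decision tree of depth at most $D$ over $\mathcal F$.

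We say that a function has *complexity* at most $D$ if it can be written $\sum_{h\in\mathcal H_D}w_hh$ with $\sum_h|w_h|\le e^D$. Such a function is bounded by $e^D$. We use three immediate rules:

- Complexities add up under products.
- Summing $K$ functions adds at most $\ln K$ to their largest complexity.
- A polynomial of degree $q$, whose absolute coefficients sum to $e^{O(q)}$, turns a function of complexity $D\ge1$ into one of complexity $O(qD)$.

### 3.2 The gated soft-max boosting algorithm

The algorithm maintains an estimate $Q$ of the expected costs and follows the soft-max rule with score $-Q/\tau$. For labels $z,y$ and a weak hypothesis $h$, define the edge
$$\mathcal E(z,y,h)=\mathbb E\big[g_z\,(\bar c_y-Q_y)\,h\big].$$
It measures how well $h$ predicts the error made on the cost of $y$, on the inputs where the current rule chooses $z$. Alg. 1 corrects $Q$ until all edges are small.

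> **Algorithm 1: Gated soft-max boosting**
>
> **Inputs:** depth $D$, rate $\tau$, number $M$ of samples per round.
>
> **Initialization:** $Q=1/2$.
>
> **Repeat:**
> 1. Set $g(y|x)\propto\exp(-Q(x,y)/\tau)$.
> 2. Draw $M$ new examples $(x_j,C_j)$, and labels $z_j\sim g(\cdot|x_j)$.
> 3. Find $z,y\in\mathcal Y$ and $h\in\mathcal H_D$ maximizing
> $$\hat{\mathcal E}(z,y,h)=\frac1M\sum_j\mathbb I_{\{z_j=z\}}\big(C_j(y)-Q(x_j,y)\big)h(x_j).$$
> 4. If this maximum is at most $2\tau$, output $g$.
> 5. Otherwise add $\tau\,g(z|\cdot)\,h$ to $Q(\cdot,y)$, and clip the result to $[0,1]$.

Step 3 consists of $K^2$ weighted binary classification problems. The update comes from multicalibration [16] and from its soft-max version, decision calibration [25]. Such updates are known to recover the whole regression function under a weak learning condition for regression [15]. Here $\bar c$ is arbitrary, and $Q$ may stay far from it. We have to show that the decisions are nevertheless right.

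## 4 Analysis

Let $\varepsilon,\delta\in(0,1/4]$. The analysis relies on functions that reveal the regret of choosing a given label. The algorithm never computes them.

**Definition 2** A certificate for a label $z$ is a family of functions $V_y\ge0$, indexed by $y\ne z$, such that almost surely
$$\sum_{y\ne z}V_y\,(\bar c_z-\bar c_y)\ \ge\ \bar c_z-\bar c_{y^*}-\varepsilon. \tag{1}$$
Its complexity is the largest complexity of the $V_y$.

**Lemma 1** *Assume that every label has a certificate of complexity at most $D$. Set*
$$\tau=\frac{\varepsilon}{7K^2e^{D}},\qquad t_{\max}=\Big\lfloor\frac K{4\tau^2}\Big\rfloor+1,\qquad M=\Big\lceil\frac2{\tau^2}\ln\frac{2K^2n^Dt_{\max}}\delta\Big\rceil .$$
*With probability at least $1-\delta$, Alg. 1 stops within $t_{\max}$ rounds and $R(g)\le R^*+2\varepsilon$.*

*Proof* Given the past, $\hat{\mathcal E}$ is an average of independent variables in $[-1,1]$ with mean $\mathcal E$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat{\mathcal E}-\mathcal E|\le\tau$ for all $(z,y,h)$ during the first $t_{\max}$ rounds. We work on this event.

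Each update uses an edge $\mathcal E\ge\tau$, and clipping only brings $Q$ closer to $\bar c$. Hence $\sum_y\mathbb E(\bar c_y-Q_y)^2$ decreases by at least $2\tau\mathcal E-\tau^2\ge\tau^2$. It is initially at most $K/4$, which bounds the number of rounds.

At the last round, all edges satisfy $|\mathcal E|\le3\tau$. Let $(V_{z,y})_{y\ne z}$ be the certificate for $z$. Multiply Eq. (1) by $g_z$, sum over $z$ and take expectations. Expanding each $V_{z,y}$ on $\mathcal H_D$ gives
$$R(g)-R^*\le\varepsilon+\sum_{z\ne y}\mathbb E\big[g_zV_{z,y}(\bar c_z-\bar c_y)\big]\le\varepsilon+6K^2\tau e^D+\sum_{z\ne y}\mathbb E\big[g_zV_{z,y}(Q_z-Q_y)\big].$$
We have $g_z\le e^{-(Q_z-Q_y)/\tau}$, so $g_z(Q_z-Q_y)\le\tau$. As $0\le V_{z,y}\le e^D$, the last sum is at most $K^2\tau e^D$. The total is at most $2\varepsilon$. □

### 4.1 Polynomial tools

Let $T_k$ be the Chebyshev polynomial of degree $k$. It is bounded by $1$ on $[-1,1]$, its derivative is at least $k^2$ on $[1,\infty)$, and its absolute coefficients sum to at most $e^k$. From $T_k(\cosh a)=\cosh(ka)$, we get
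$$\tfrac12e^{k\sqrt v}\le T_k(1+v)\le e^{k\sqrt{2v}}\qquad(0\le v\le3). \tag{2}$$

We also need the classical approximation of a step [7]. For $\kappa\in(0,1]$ and $\varepsilon'\in(0,1/2)$, there is a polynomial $S\ge0$ of degree $q=O(\kappa^{-1}\ln(1/\varepsilon'))$ with
$$S\le1\text{ on }[-1,1],\qquad S\ge1-\varepsilon'\text{ on }[\kappa,1],\qquad S\le\varepsilon'\text{ on }[-1,-\kappa]. \tag{3}$$
To obtain it, approximate a ramp from $1/6$ to $5/6$ within $1/6$ by Jackson's theorem, compose with a binomial tail of degree $O(\ln(1/\varepsilon'))$, and square. The Chebyshev coefficients of $S$ are at most $2$ in absolute value, so its absolute coefficients sum to $e^{O(q)}$.

The last tool is a polynomial version of the soft-max, up to a positive factor. It uses Newman's rational approximation of the sign [22], combined over pairs as in [1,19].

**Lemma 2** *Assume that $\Delta>0$. For some $\Lambda=\Theta\big(K^2\ln^2(1/\gamma)\ln(K/\Delta)\big)$, there are functions $N_y:\mathcal X\to[0,1]$ of complexity at most $\Lambda$ such that almost surely*
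$$N_{y^*}\ge e^{-\Lambda}\qquad\text{and}\qquad\sum_{y\ne y^*}N_y\le\frac\Delta2N_{y^*}.$$

*Proof* Let $J=\lceil\log_2(2/\gamma)\rceil$, $m=\lceil\log_9(4K/\Delta)\rceil$ and
$$P(v)=\prod_{j=0}^J\Big(\frac{v+2^{-j}}2\Big)^{2m}.$$
We have $0\le P\le1$ on $[-1,1]$, and $P(v)\ge P(0)\ge2^{-2m(J+1)^2}$ for $v\ge0$.

Let $v\in[\gamma/2,1]$. All ratios $|2^{-j}-v|/(2^{-j}+v)$ are at most $1$. For an index with $2^{-j}\le v\le2^{1-j}$, the ratio is at most $1/3$. Thus $P(-v)\le9^{-m}P(v)$.

For labels $a\ne b$, set
$$P_{ab}=\tfrac12P\Big(\frac{s_a-s_b}2\Big),\qquad Z_{ab}=P_{ab}+P_{ba}\in[P(0)/2,\,1].$$
Let $Z$ be the product of the $Z_{ab}$ over unordered pairs, and define
$$N_y=Z\prod_{b\ne y}\frac{P_{yb}}{Z_{yb}}.$$
The denominators cancel. Hence $N_y$ is a combination of products of at most $K^2m(J+1)$ base classifiers, with absolute coefficients summing to at most $1$.

For $y\ne y^*$, the margin gives $P_{yy^*}/Z_{yy^*}\le9^{-m}\le\Delta/(4K)$. Therefore $\sum_{y\ne y^*}N_y\le Z\Delta/4$ and $N_{y^*}\ge Z/2$. Finally, $\ln(2/Z)=O(K^2mJ^2)$. □

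### 4.2 Construction of the certificates

Write $\lambda=\ln(K/\varepsilon)$ and $\lambda'=\ln(K/(\varepsilon\Delta))$, with $\lambda'=\infty$ if $\Delta=0$.

With two labels, one can take $V_y=\varepsilon T_k(1+s_y-s_z)^2$ with $k=O(\lambda/\sqrt\gamma)$, and the gap plays no role. This is a one-sided approximation, as used for reliable learning in [17]; see also [11] for polynomial certificates under noise. With three labels, this function may be huge where a third label is optimal, and there $\bar c_z-\bar c_y$ has an arbitrary sign.

We split the inputs according to how far $z$ is behind the best label in the vote. When $z$ is close, a Chebyshev polynomial enlarges the relative margin, so the Bayes rule is cheap to approximate. When $z$ is far behind, this approximation blows up, but a second Chebyshev polynomial amplifies Lemma 2 enough to dominate it.

**Proposition 1** *In a problem with margin $\gamma$ and gap $\Delta$, every label has a certificate of complexity $O(D_0)$, where*
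$$D_0=\min\Big\{K^{3/2}\ln\frac1\gamma\,\sqrt{\frac{\lambda\lambda'}\gamma},\quad\frac{K\lambda}\gamma,\quad\frac{\lambda'}\gamma\Big\}. \tag{4}$$

*Proof* Fix $z$, and set
$$u_y=s_y-s_z\in[-2,2],\qquad U=u_{y^*}\ge0,\qquad G=\bar c_z-\bar c_{y^*}\in[0,1],\qquad\varepsilon'=\frac\varepsilon{2K}.$$
Write $\Sigma(V)$ for the left-hand side of Eq. (1). If $y^*\ne z$, then $U\ge\gamma$ and $G\ge\Delta$. For any family $(V_y)_{y\in\mathcal Y}$ of nonnegative functions,
$$\Sigma(V)\ge V_{y^*}G-\sum_{y\notin\{y^*,z\}}V_y. \tag{5}$$

*Step 1: the label $z$ is close.* Let $r\in[\gamma,2]$ and $k=\lceil r^{-1/2}\rceil\le2r^{-1/2}$. For every $y\in\mathcal Y$, define
$$a_y=T_k(1+\gamma+u_y).$$
For $y\ne y^*$, the argument lies in $[-1,1+U]$. Hence
$$|a_y|\le T_k(1+U)\le a_{y^*}-k^2\gamma\le a_{y^*}-\gamma/r .$$
Let $\omega=\sqrt{\max\{1,U/r\}}$. Since $\gamma\le r$, Eq. (2) gives $|a_y|\le e^{4\omega}$ for all $y$. In particular, $|a_y|\le55$ when $U\le r$.

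Take $S$ from Eq. (3) with $\kappa=\gamma/(110r)$, and let $q=\Theta(r\lambda/\gamma)$ bound its degree. Set
$$A_y=\prod_{b\ne y}S\Big(\frac{a_y-a_b}{110}\Big)\ge0 .$$
This function has complexity $O(Kqk)=O(Kq/\sqrt r)$.

If $U\le r$, then $A_{y^*}\ge1-K\varepsilon'$, and $A_y\le\varepsilon'$ for $y\ne y^*$. For any $U$, the bound on the coefficients of $S$ gives $A_y\le e^{C_1Kq\omega}$, with $C_1$ an absolute constant. By Eq. (5),
$$\Sigma(A)\ge\begin{cases}-K\varepsilon'&\text{if }y^*=z,\\ G-2K\varepsilon'&\text{if }y^*\ne z\text{ and }U\le r,\\ -Ke^{C_1Kq\omega}&\text{if }U>r.\end{cases} \tag{6}$$
For $r=2$, the third case never occurs. Then $A$ is a certificate of complexity $O(K\lambda/\gamma)$, which is the second term of Eq. (4). From now on, assume $\Delta>0$.

*Step 2: the label $z$ is far behind.* Let $k'=\lceil C_2(Kq+\Lambda)/\sqrt r\rceil$, for a large absolute constant $C_2$. Define
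$$W=\frac{\varepsilon'}K\sum_{b\ne z}T_{k'}(1+u_b)^2,\qquad V_y=A_y+WN_y .$$

If $y^*=z$, all $u_b$ lie in $[-2,0]$, so $W\le\varepsilon'$. Then $\Sigma(V)\ge-2K\varepsilon'=G-\varepsilon$.

If $y^*\ne z$, Eq. (5) and Lemma 2 give
$$\Sigma(WN)\ge\tfrac\Delta2\,WN_{y^*}\ge0 .$$
Together with Eq. (6), this proves Eq. (1) when $U\le r$. When $U>r$, we have $\sqrt U=\omega\sqrt r$, and Eq. (2) gives
$$\Sigma(WN)\ge\frac{\Delta\varepsilon'}{8K}\,e^{-\Lambda}\,e^{2C_2(Kq+\Lambda)\omega}.$$
Now $\omega\ge1$ and $\ln(8K/(\Delta\varepsilon'))=O(q+\Lambda)$. For $C_2$ large enough, the right-hand side therefore exceeds $1+Ke^{C_1Kq\omega}$, and $\Sigma(V)\ge1\ge G$.

Thus $V$ is a certificate, with complexity
$$O\Big(\frac{Kq+\Lambda}{\sqrt r}\Big)=O\Big(\frac{K\lambda\sqrt r}\gamma+\frac\Lambda{\sqrt r}\Big).$$
Choose $r=\gamma\max\{1,\Lambda/(K\lambda)\}$. If $r\le2$, the complexity is $O(\sqrt{K\lambda\Lambda/\gamma}+K\lambda/\sqrt\gamma)$. If $r>2$, then $K\lambda/\gamma\le\sqrt{K\lambda\Lambda/\gamma}$, and Step 1 alone gives the same bound. Substituting the value of $\Lambda$ yields the first term of Eq. (4).

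*Step 3: many labels.* Take $V_y=\frac\varepsilon KT_k(1+u_y)^2$, where now $k=O(\lambda'/\gamma)$ satisfies $e^{2k\gamma/3}\ge8K/(\varepsilon\Delta)$. If $y^*=z$, then $\Sigma(V)\ge-\varepsilon$.

Otherwise, let $B=\frac\varepsilon KT_k(1+U-\gamma)^2\ge\frac\varepsilon K$. We have $V_y\le B$ for $y\ne y^*$. The derivative of $\operatorname{arccosh}$ is at least $1/3$ on $(1,3]$, so $V_{y^*}\ge\frac14e^{2k\gamma/3}B$. Eq. (5) gives $\Sigma(V)\ge B(2K/\varepsilon-K)\ge1$. This is the third term of Eq. (4). □

### 4.3 Convergence to the Bayes risk

**Theorem 1** *Consider a problem with $K$ labels, margin $\gamma$ and gap $\Delta\ge0$. Run Alg. 1 with $D=\lceil C_0D_0\rceil$, where $D_0$ is given by Eq. (4) and $C_0$ is an absolute constant, and with the parameters of Lemma 1. With probability at least $1-\delta$, it outputs a rule such that*
$$R(g)\le R^*+2\varepsilon .$$
*It uses $e^{O(D)}$ rounds, $e^{O(D)}\ln(n/\delta)$ examples and time $n^{O(D)}\ln(1/\delta)$.*

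*Proof* Combine Prop. 1 and Lemma 1. As $D\ge\lambda$, the quantities $K$, $1/\varepsilon$, $1/\tau$ and $t_{\max}$ are all $e^{O(D)}$. Step 3 of the algorithm is done by enumeration, and $Q$ is evaluated on an input by replaying the past updates. □

For fixed $K$, and for $\varepsilon$ and $\Delta$ polynomial in $\gamma$, the depth is $\tilde O(1/\sqrt\gamma)$. The guarantee concerns the true risk, so it includes generalization. For a Euclidean margin, the enumeration can be avoided.

**Corollary 1** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and replace the votes of Def. 1 by $s_y(x)=\langle w_y,x\rangle$ with $\|w_y\|_2\le1$. With $D$ as in Th. 1, the risk $R^*+2\varepsilon$ can be reached with probability at least $1-\delta$ in time $d\,e^{O(D)}\ln^2(1/\delta)$.*

*Proof* Prop. 1 only uses that base functions take values in $[-1,1]$, so it applies with $\mathcal F=\{1\}\cup\{s_y:y\in\mathcal Y\}$. Let $\phi(x)=(D+1)^{-1/2}(x^{\otimes j})_{0\le j\le D}$, which has norm at most $1$. Each product of at most $D$ scores equals $\sqrt{D+1}\,\langle w,\phi\rangle$ for some $\|w\|\le1$.

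Run Alg. 1 over the hypotheses $\langle w,\phi\rangle$ with $\|w\|\le1$, and with $\tau$ divided by $\sqrt{D+1}$. The best $w$ is a normalized empirical mean, which is handled through the kernel of $\phi$. By Jensen's and McDiarmid's inequalities, the mean of $M$ i.i.d. vectors of the unit ball is within $(1+\sqrt{2\ln(1/\delta')})/\sqrt M$ of its expectation, with probability at least $1-\delta'$. This replaces the union bound over $\mathcal H_D$ in Lemma 1, and the rest of that proof is unchanged. The algorithm makes at most $(t_{\max}M)^2$ kernel evaluations. □

## 5 Lower bounds

The problems of this section have three labels and the binary loss. We write $\eta_y$ for the conditional probability of label $y$. The results extend to $K>3$ by adding labels with probability $0$ and vote $-1$.

### 5.1 The depth is optimal

Call a booster *black-box* if its weights, its targets and its final rule depend on an input only through the weak hypotheses returned so far. Its weak learner may return any tree of depth $D$ that has the best true edge. Alg. 1 is black-box, and the proof of Lemma 1 applies to such a weak learner, with expectations in place of averages.

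**Theorem 2** *Let $\ell\ge1$ be an integer with $\ell\gamma\le1/200$, let $0\le\Delta\le(30000\,\ell)^{-\ell}$, and set $D=\lfloor\sqrt{\ell/\gamma}/100\rfloor$. There is a three-label problem with margin $\gamma$, gap $\Delta$ and $n=O(\ell/\gamma)$, in which the label is independent of any $D$ base classifiers taken jointly. On this problem, for some admissible weak learner, every black-box booster using trees of depth $D$ has risk at least $R^*+1/328$.*

Suppose that $\gamma\le1/200$ and $\Delta\le1/30000$. The largest admissible $\ell$ is of order $\min\{1/\gamma,\ \ln(1/\Delta)/\ln\ln(1/\Delta)\}$, read as $1/\gamma$ when $\Delta=0$. Together with Th. 1, this shows that for fixed $K\ge3$ and a fixed accuracy below $1/328$, the required depth is
$$\tilde\Theta\Big(\sqrt{\min\{\ln(1/\Delta),\,1/\gamma\}/\gamma}\Big).$$

In the construction, label 2 is optimal on a slab that is too thin for a polynomial of degree $D$ to detect. Labels 1 and 3 are optimal on either side. Their difference is of order $\Delta$, and the noise inside the slab cancels its moments.

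We use three classical inequalities [6]. Let $P$ have degree at most $D$, and write $\|P\|_I$ for the maximum of $|P|$ on a set $I$. On $I=[a,b]$, the inequalities of Markov and Bernstein are
$$|P'(v)|\le\frac{2D^2\|P\|_I}{b-a},\qquad|P'(v)|\le\frac{D\|P\|_I}{\sqrt{(v-a)(b-v)}}.$$
For complex $w$, we also have $|P(w)|\le\|P\|_{[-1,1]}\,(|w|+|w^2-1|^{1/2})^D$.

*Proof* Let $d$ be the smallest even integer with $d\ge2\ell/\gamma$. Then $d\ge16D^2$. Let $\mathcal G=\frac2d\mathbb Z\cap[-1,1]$ and $r=10\ell\gamma\le1/20$. Choose a multiple $\sigma$ of $2/d$ in $[\gamma/(2\ell),\gamma/\ell]$, and set
$$I_1=\mathcal G\cap[-1,-4\gamma],\qquad I_2=\{0,\sigma,\dots,\ell\sigma\},\qquad I_3=\mathcal G\cap[5\gamma,r].$$

*Step 1: two inequalities.* Let $\Gamma=(110\ell)^\ell$. We show that every $P$ of degree at most $D$ satisfies
$$\|P\|_{I_2}\le2\|P\|_{I_1\cup I_3}, \tag{7}$$
$$\|P\|_{I_3}\le\|P\|_{I_1}+\Gamma\|P\|_{I_2}. \tag{8}$$

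Let $I=[-1,r]$. A point of $I$ outside $(-4\gamma,5\gamma)$ is within $2/d$ of $I_1\cup I_3$. Over this distance, Markov's inequality lets $P$ vary by at most $\|P\|_I/4$.

A point of $(-4\gamma,5\gamma)$ is joined to $I_1$ by a segment contained in $[-5\gamma,5\gamma]$. There, Bernstein's inequality gives $|P'|\le2D\|P\|_I/\sqrt r$. So $P$ varies by at most $20\gamma D\|P\|_I/\sqrt r\le\|P\|_I/4$. Hence $\|P\|_I\le2\|P\|_{I_1\cup I_3}$, which implies Eq. (7).

Now let $I'=[-1,-4\gamma]$. Markov's inequality gives $\|P\|_{I'}\le2\|P\|_{I_1}$. The increasing affine map from $I'$ onto $[-1,1]$ sends any $\zeta$ with $|\zeta|=4r$ to a point $1+\xi$ with $|\xi|\le20r\le1$. Therefore
$$|P(\zeta)|\le2\|P\|_{I_1}\big(1+3\sqrt{20r}\big)^D\le2e^{\ell/2}\|P\|_{I_1}.$$
Let $\tilde P$ be the Lagrange interpolant of $P$ on $I_2$. For $v\in[0,r]$, Hermite's formula gives
$$|P(v)-\tilde P(v)|=\Big|\frac1{2\pi i}\oint_{|\zeta|=4r}\frac{P(\zeta)}{\zeta-v}\prod_{j=0}^\ell\frac{v-j\sigma}{\zeta-j\sigma}\,d\zeta\Big|\le\frac43\,3^{-\ell-1}\cdot2e^{\ell/2}\|P\|_{I_1}\le\|P\|_{I_1}.$$
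Moreover,
$$|\tilde P(v)|\le\|P\|_{I_2}\sum_{j=0}^\ell\frac{(r/\sigma)^\ell}{j!\,(\ell-j)!}\le\frac{(40\ell^2)^\ell}{\ell!}\|P\|_{I_2}\le\Gamma\|P\|_{I_2}.$$
This proves Eq. (8).

*Step 2: duality.* Call a signed measure *null* if it annihilates all polynomials of degree at most $D$, and write $\|\cdot\|$ for total variation. Let $\nu$ be the uniform probability on $I_2$.

By Eq. (7) and the Hahn–Banach theorem, there is a signed measure $\nu_1$ on $I_1\cup I_3$, with $\|\nu_1\|\le2$, such that $\nu-\nu_1$ is null. In the same way, Eq. (8) provides $\nu_2$ on $I_1$ and $\nu_3$ on $I_2$, with $\|\nu_2\|\le2$ and $\|\nu_3\|\le2\Gamma$, such that $\mathbb I_{I_3}|\nu_1|-\nu_2-\nu_3$ is null.

Let $\mu=\nu+4|\nu_1|+16|\nu_2|$, whose mass is at most $41$. On its support, define the densities
$$\varphi=\frac{\nu-\nu_1}\mu,\qquad\chi=\frac{4\,(\mathbb I_{I_3}|\nu_1|-\nu_2-\nu_3)}\mu .$$
Both are orthogonal in $L^2(\mu)$ to the polynomials of degree at most $D$. They satisfy the following bounds.

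| | on $I_1$ | on $I_2$ | on $I_3$ |
|---|---|---|---|
| $\varphi$ | $\lvert\varphi\rvert\le1/4$ | $\varphi=1$ | $\lvert\varphi\rvert\le1/4$ |
| $\chi$ | $\lvert\chi\rvert\le1/4$ | $\lvert\chi\rvert\le8(\ell+1)\Gamma$ | $\chi=1$ |

*Step 3: the problem.* Draw $v$ from $\mu/\|\mu\|$. Then draw $x$ uniformly among the points of $\{-1,+1\}^d$ whose coordinates have mean $v$. Let $\mathcal F=\{1,x_1,\dots,x_d\}$, and draw the label with probabilities
$$\eta_2=\frac16+\frac\varphi3,\qquad\eta_1=\frac{1-\eta_2}2+\Delta(1-2\chi),\qquad\eta_3=\frac{1-\eta_2}2-\Delta(1-2\chi).$$
The assumption on $\Delta$ gives $\Delta|1-2\chi|\le17\cdot2^\ell\Gamma\Delta\le1/8$, so these are probabilities.

On $I_2$, we have $\eta_2=1/2$ and $\eta_1,\eta_3\le3/8$. Elsewhere, $\eta_2\le1/4$ and $\max\{\eta_1,\eta_3\}\ge3/8$. Finally, $\eta_1-\eta_3\ge\Delta$ on $I_1$, and $\eta_3-\eta_1=2\Delta$ on $I_3$. Thus label $y$ is optimal on $I_y$, with gap $\Delta$. This rule has margin $\gamma$ for the votes
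$$s_1=\frac{-v-2\gamma}2,\qquad s_2=0,\qquad s_3=\frac{v-3\gamma}2 .$$

Given $v$, the expectation of a function of $D$ coordinates is a polynomial in $v$ of degree at most $D$ [21]. Each $\eta_y$ is a constant plus a combination of $\varphi$ and $\chi$. The label is therefore independent of any $D$ coordinates. Applying this to each leaf shows that it is independent of the output of any tree of depth $D$.

Suppose that all weak hypotheses returned so far are constant. The booster's weights and targets then depend only on the label and on its own randomness, so a constant tree has the best edge. By induction, the weak learner can return constants forever, and the final rule ignores the input.

The label frequencies are $(5/12+\Delta,\ 1/6,\ 5/12-\Delta)$, so the best such rule predicts label 1. It loses at least $1/8$ on $I_2$, which has probability at least $1/41$. □

### 5.2 About other algorithms

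Th. 2 leaves room for algorithms that are not boosters. We now consider statistical query algorithms [18]. Such an algorithm submits functions $\psi(x,y)\in[-1,1]$ and receives their expectations, up to an adversarial error called the tolerance. Alg. 1 can be run with $n^{O(D)}$ queries of tolerance $e^{-O(D)}$.

**Theorem 3** *Let $m$ be a large enough even integer, let $d\ge2m$, and set $\theta=(m/d)^{m/100}$. There are two families of three-label problems with uniform inputs on $\{-1,+1\}^d$:*

*(a) one with $n=d+1$, margin $1/(m+1)$, and any prescribed gap $\Delta\in[0,\theta/2]$;*

*(b) one with $n\le d^2$, margin $2/(m^2+2)$, and gap $1/5$.*

*Consider an algorithm making at most $1/\theta$ queries of tolerance $\theta$. In each family, there is a problem on which its risk is at least $R^*+1/(10\sqrt m)$ with probability at least $1/2$.*

For $d\ge m^2$, the quantity $1/\theta$ is $n^{\Omega(1/\gamma)}$ in case (a) and $n^{\Omega(1/\sqrt\gamma)}$ in case (b). Both match Th. 1, up to logarithmic factors in the exponent. The proof hides a function without low-degree terms on a random set of coordinates, following [2,5].

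*Proof* For a set $A$ of $m$ coordinates, let $v=\frac12\sum_{j\in A}x_j$, which is an integer. Define
$$\varphi^0_A=\frac2\pi\int_{\pi/2}^\pi\cos(tv)\,dt .$$
This function equals $1$ if $v=0$. Otherwise it equals $-2\sin(\pi v/2)/(\pi v)$, which lies in $[-2/\pi,\,2/(3\pi)]$.

We have $e^{itv}=\prod_{j\in A}(\cos(t/2)+ix_j\sin(t/2))$. So the Fourier coefficient of $\varphi_A^0$ on a set $E\subset A$ is at most $2^{-(m-|E|)/2}$ in absolute value. There are at most $2^{0.29m}$ sets with $|E|\le m/20$. Their total contribution is thus uniformly bounded by $2^{(0.29-0.475)m}\le0.01$.

Let $\varphi_A$ be what remains after removing these terms. Then $\varphi_A\in[0.99,1.01]$ if $v=0$, and $\varphi_A\in[-0.65,0.23]$ otherwise.

For family (a), take $\mathcal F=\{1,x_1,\dots,x_d\}$ and, with $\operatorname{sgn}0=0$,
$$\eta_2=\frac{1+\varphi_A}4,\qquad\eta_1=\frac{1-\eta_2-\Delta\operatorname{sgn}v}2,\qquad\eta_3=\frac{1-\eta_2+\Delta\operatorname{sgn}v}2 .$$
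If $v=0$, label 2 leads by more than $1/5$. Otherwise $\eta_2\le0.31$ and $(1-\eta_2)/2\ge0.34$, so label 1 or label 3 leads by at least $\Delta$, according to the sign of $v$. The votes are
$$s_1=\frac{-2v-1}{m+1},\qquad s_2=0,\qquad s_3=\frac{2v-1}{m+1}.$$

For family (b), take $\mathcal F=\{x_ix_j:i,j\le d\}$ and
$$\eta_2=0.3+0.4\,\varphi_A,\qquad\eta_1=1-\eta_2,\qquad\eta_3=0 .$$
Label 2 leads if $v=0$, and label 1 leads otherwise, in both cases by at least $1/5$. The votes are $s_1=0$, $s_2=(2-4v^2)/(m^2+2)$ and $s_3=-1$.

In both families, define a reference problem by replacing $\varphi_A$ and $\operatorname{sgn}v$ by zero. The expectation of a query $\psi$ differs from its reference value by $\mathbb E[\varphi_A\tilde\psi]$, plus a term of size at most $\theta/2$ in case (a). Here $\tilde\psi$ is a function of $x$ that is bounded by $0.8$ and does not depend on $A$.

Draw $A$ uniformly, and let $\tilde\psi_E$ denote the Fourier coefficients of $\tilde\psi$. By the Cauchy–Schwarz inequality and Parseval's identity,
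$$\mathbb E_A\big(\mathbb E[\varphi_A\tilde\psi]\big)^2\le1.01^2\sum_{|E|>m/20}\tilde\psi_E^2\ \mathbb P(E\subset A)\le\Big(\frac md\Big)^{m/20}=\theta^5 .$$
The reference value is therefore a valid answer, except with probability $4\theta^3$.

Fix the randomness of the algorithm, and run it on the reference answers. Count the risk of its output $g$ as one more query. With probability at least $1-8\theta^2\ge1/2$ over $A$, all these answers are valid.

On this event, the risk of $g$ is at least its reference risk minus $\theta$. The constant label 1 is optimal for the reference problem, and it has the same risk in both problems. In the true problem, it loses at least $1/5$ when $v=0$, which has probability at least $1/\sqrt{2m}$. Hence
$$R(g)-R^*\ge\frac1{5\sqrt{2m}}-\theta\ge\frac1{10\sqrt m}.$$
Averaging over the randomness of the algorithm provides the required set $A$. □

## 6 Conclusion

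We have shown that a soft-max booster with a gated update reaches the cost-sensitive Bayes risk whenever a Bayes rule is a large-margin vote, without any model of the noise. For a fixed number $K\ge3$ of labels, the depth required by black-box boosting grows from about $1/\sqrt\gamma$ to about $1/\gamma$ as the gap closes. The distinction made in [14] between single-label and multi-label problems thus also separates two computational regimes.

Three questions remain open. The statistical query bounds match Th. 1 only at the two ends of the range of gaps, and in between we prove optimality for black-box boosters only. The dependence on $K$ is not settled: we do not know whether depth $\tilde O(1/\sqrt\gamma)$ suffices for a constant gap when $K$ is polynomial in $1/\gamma$. Finally, our parameters are tuned for the worst case, and we have not evaluated the gated update experimentally.

## References

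1. Beigel, R., Reingold, N., Spielman, D.: PP is closed under intersection. J. Comput. Syst. Sci. (1995)
2. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC (1994)
3. Chandrasekaran, G., Kontonis, V., Stavropoulos, K., Tian, K.: Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS (2024)
4. Chen, S., Koehler, F., Moitra, A., Yau, M.: Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS (2020)
5. Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., Wimmer, K.: Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA (2015)
6. DeVore, R., Lorentz, G.: Constructive Approximation. Springer (1993)
7. Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., Viola, E.: Bounded independence fools halfspaces. SIAM J. Comput. (2010)
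8. Diakonikolas, I., Gouleakis, T., Tzamos, C.: Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS (2019)
9. Diakonikolas, I., Impagliazzo, R., Kane, D., Lei, R., Sorrell, J., Tzamos, C.: Boosting in the presence of Massart noise. COLT (2021)
10. Diakonikolas, I., Kane, D.: Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT (2022)
11. Diakonikolas, I., Kontonis, V., Tzamos, C., Zarifis, N.: Learning halfspaces with Tsybakov noise. arXiv:2006.06467 (2020)
12. Diakonikolas, I., Ma, M., Ren, L., Tzamos, C.: Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413 (2025)
13. Duffy, N., Helmbold, D.: Potential boosters? NIPS (1999)
14. Geist, M.: Soft-max boosting. Machine Learning (2015)
15. Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., Sorrell, J.: Multicalibration as boosting for regression. ICML (2023)
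16. Hébert-Johnson, Ú., Kim, M., Reingold, O., Rothblum, G.: Multicalibration: calibration for the (computationally-identifiable) masses. ICML (2018)
17. Kanade, V., Thaler, J.: Distribution-independent reliable learning. COLT (2014)
18. Kearns, M.: Efficient noise-tolerant learning from statistical queries. J. ACM (1998)
19. Klivans, A., Servedio, R.: Learning intersections of halfspaces with a margin. J. Comput. Syst. Sci. (2008)
20. Long, P., Servedio, R.: Random classification noise defeats all convex potential boosters. Machine Learning (2010)
21. Minsky, M., Papert, S.: Perceptrons. MIT Press (1969)
22. Newman, D.: Rational approximation to |x|. Michigan Math. J. (1964)
23. Patrini, G., Rozza, A., Menon, A., Nock, R., Qu, L.: Making deep neural networks robust to label noise: a loss correction approach. CVPR (2017)
24. Shalev-Shwartz, S., Shamir, O., Sridharan, K.: Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput. (2011)
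25. Zhao, S., Kim, M., Sahoo, R., Ma, T., Ermon, S.: Calibrating predictions to decisions: a novel approach to multi-class calibration. NeurIPS (2021)
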